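# Quadratic growth versus strict complementarity in optimal control of Signorini and fractional obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov-regularized optimal control of obstacle problems of order $2s\le1$. This class contains fractional obstacle problems and the scalar Signorini problem with control and observation on a flat contact boundary. For objectives that are monotone in the state, we show that quadratic growth and strict complementarity exclude each other, unless the control or the contact force vanishes. For increasing objectives, $H^2$ loads and constant bounds $u_a<0\le u_b$, quadratic growth in $L^2$ fails at every such local solution. For convex decreasing objectives, $H^1$ loads and no control bounds, the biactive set has positive Lebesgue measure. A local version covers non-monotone objectives. The proofs work in every dimension and need no regularity of the active sets. An example shows that the two properties can coexist for every $s\in(1/2,1)$.

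## 1. Introduction

This paper is concerned with the problem

$$
\begin{aligned}
\text{Minimize}\quad & j(y)+\frac\alpha2\|u\|_{L^2(\Omega)}^2,\\
\text{with respect to}\quad &(y,u,\xi)\in V\times L^2(\Omega)\times V',\\
\text{such that}\quad &\mathcal Ay=u-\xi+f,\\
&0\ge y\perp\xi\ge0,\\
\text{and}\quad &u_a\le u\le u_b\quad\text{a.e. in }\Omega .
\end{aligned}\tag{P}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded, connected Lipschitz domain, $0<s<1$, and $V$ consists of the functions in $H^s(\mathbb R^n)$ vanishing outside $\Omega$. We treat two operators $\mathcal A:V\to V'$:

- the fractional Laplacian $(-\Delta)^s$;
- for $s=1/2$, the Dirichlet-to-Neumann map of a bounded body with flat contact face $\Omega$, see Appendix A. Then (P) is a boundary control problem for the Signorini problem, a class going back to Mignot [1976] and Bermúdez and Saguez [1987].

We assume $\alpha>0$ and $f\in L^2(\Omega)\cap H^1_{\rm loc}(\Omega)$. The bounds $-\infty\le u_a<0\le u_b\le\infty$ are constants. Further, $j(y)=\int_\Omega L(x,y)\,dx$, where $L\in C^2(\bar\Omega\times\mathbb R)$ satisfies $|\partial_x^\gamma\partial_y^kL|\le C(1+|y|)^{2-k}$ for $|\gamma|+k\le2$. This covers linear and tracking functionals with $C^2$ data. An obstacle in $C_c^\infty(\Omega)$ can be absorbed into $f$ and $L$.

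For the classical obstacle problem, the necessity of strong stationarity was proved by Mignot [1976] without control bounds and by Wachsmuth [2014] for $u_a<0\le u_b$. The latter paper also explains what this condition is needed for. It is part of second-order sufficient conditions, these yield quadratic growth, and quadratic growth yields discretization error estimates. We refer to Kunisch and Wachsmuth [2012], Meyer and Thoma [2013], Ahmad Ali et al. [2020], and Christof and Wachsmuth [2021].

The most convenient situation is a solution which has quadratic growth and is also strictly complementary, as needed for differentiability of the control-to-state map. In finite dimensions, failure of quadratic growth is non-generic, see Scholtes and Stöhr [2001].

Our aim is to show that, for $s\le1/2$ and whole open sets of smooth data, this situation never occurs. Let $(\bar y,\bar u,\bar\xi)$ be a local solution with $\bar u\ne0$ and $\bar\xi\ne0$.

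- If $j'(\bar y)\ge0$ and $f\in H^2_{\rm loc}(\Omega)$, then strict complementarity holds, but **quadratic growth fails** (Theorem 5.1). Hence no second-order condition implying quadratic growth in $L^2(\Omega)$ can be satisfied. For $s<1/2$, growth of any order below $4/(1+2s)$ fails too.
- If $j'(\bar y)\le0$, $j$ is convex and there are no bounds, then quadratic growth holds, but **the biactive set has positive measure** near every boundary point of the strictly active set (Theorem 5.3). The control-to-state map is then not Gâteaux differentiable at the solution.

For tracking functionals, the two sign conditions correspond to a low target and to a target above the obstacle. Lemma 5.4 gives conditions on the data implying them, together with $\bar u\neq0$ and $\bar\xi\ne0$. Theorem 5.2 is a local version without a sign condition on $j'(\bar y)$.

The proof has two parts. First, transporting a solution along a flow for time $t$ changes the objective only to second order, so quadratic growth forces $\bar u\in H^1_{\rm loc}(\Omega)$. This adapts the difference quotient method, compare Savaré [1997]. A related obstruction is known for discontinuous optimal controls of ordinary differential equations, see Osmolovskii and Maurer [2012].

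Second, a positive supersolution which vanishes on the strictly active set never belongs to $H^{s+1/2}_{\rm loc}(\Omega)$. For smooth sets this reflects the familiar behavior like $\operatorname{dist}^s$ and the Pohozaev and Hadamard formulas, see Shamir [1968], Ros-Oton and Serra [2014], Djitte et al. [2021]. Our set is merely measurable. We show that absence of the singularity would make it invariant under all Möbius transformations of a small ball.

We do not claim that the rates in Theorem 5.1 are attained, and we do not treat curved contact boundaries.

The paper is organized as follows. Section 2 collects facts on the state equation and first-order conditions. Sections 3 and 4 contain the two parts of the argument, which are combined in Section 5. For increasing objectives without bounds, Section 6 determines the exact Sobolev regularity of $\bar u$ if $s\ge1/2$. For linear increasing objectives it also shows that quadratic growth in $L^1(\Omega)$ holds for almost every shift of the load. Section 7 presents the counterexample.

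### Notation

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $z=z^+-z^-$. With the kernel $\kappa(x)=c_{n,s}|x|^{-n-2s}$ of $(-\Delta)^s$, let

$$a_0(z_1,z_2)=\frac12\iint (z_1(x)-z_1(x'))(z_2(x)-z_2(x'))\,\kappa(x-x')\,dx\,dx'.$$

Set $a(z_1,z_2)=\langle\mathcal Az_1,z_2\rangle$ and $\mathcal M=\mathcal A-(-\Delta)^s$. We use only the following properties of $\mathcal A$. They are standard for $(-\Delta)^s$ and are verified for the Signorini problem in Appendix A.

**(A1)** The form $a$ is symmetric, bounded and coercive. Moreover, $a(z^+,z^-)\le0$ and $a(\min(z,1),\min(z,1))\le a(z,z)$.

**(A2)** For $\chi\in C_c^\infty(\Omega)$ and $k\in\mathbb N$, we have $\|\chi\mathcal Mz\|_{H^k}\le C\|z\|$.

**(A3)** For $x_0\in\Omega$ and $0\le z\in V\setminus\{0\}$, we have $(\mathcal Mz)(x_0)<\int z(x)\kappa(x-x_0)\,dx\le\infty$.

By (A1), $a(z,z^+)\le0$ implies $z\le0$. We call this the comparison principle.

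For measurable $E\subset\Omega$, let $H(E)$ be the space of all $z\in V$ vanishing a.e. outside $E$. For measurable $N\subset\Omega$ and $F\in V'$, define $G_NF\in H(\Omega\setminus N)$ by

$$a(G_NF,z)=\langle F,z\rangle\quad\text{for all }z\in H(\Omega\setminus N).$$

The control-to-state map $S:V'\to V$ is Lipschitz continuous. We put $J(u)=j(S(u))+\frac\alpha2\|u\|^2$. Note that $j'$ is Lipschitz continuous on $L^2(\Omega)$.

### Quadratic growth and strict complementarity

Throughout, $(\bar y,\bar u,\bar\xi)$ is a local solution of (P) and $g=j'(\bar y)$. We say that *quadratic growth* holds if there is $c>0$ with

$$J(u)\ge J(\bar u)+c\|u-\bar u\|^2\tag{1.1}$$

for all admissible $u$ in an $L^2(\Omega)$-neighborhood of $\bar u$.

Sets are understood up to Lebesgue null sets. The active set is $A=\{x\in\Omega:\bar y(x)=0\}$. By Lemma 2.1, $\bar\xi\in L^2(\Omega)$. Choose a dense sequence $(z_k)$ in the unit ball of $H(\{\bar\xi=0\})$ and put $z_*=\sum_k2^{-k}|z_k|$. The *strictly active set* and the *biactive set* are

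$$Z=\{x\in\Omega:z_*(x)=0\},\qquad B=A\setminus Z .$$

Thus $H(\Omega\setminus Z)=H(\{\bar\xi=0\})$ and $\{\bar\xi>0\}\subset Z\subset A$. This is the construction of [Wachsmuth, 2014, Lem. 3.1], read up to null sets. *Strict complementarity* means $|B|=0$.

Finally, $\Gamma$ is the set of all $x\in\Omega$ such that every ball around $x$ meets both $Z$ and $\Omega\setminus Z$ in positive measure. Since $\Omega$ is connected,

$$\bar\xi\ne0\ \text{ and }\ H(\Omega\setminus Z)\ne\{0\}\quad\Longrightarrow\quad\Gamma\ne\emptyset.\tag{1.2}$$

## 2. Basics about the state equation and stationarity

The results of this section are essentially classical, see Mignot [1976]. We include short proofs.

**Lemma 2.1.** Let $u,h\in L^2(\Omega)$, and let $y=S(u)$ have the multiplier $\xi$. Then $\xi\in L^2(\Omega)$, and

$$S(u+h)\le y+G_Nh\qquad\text{whenever }\{\xi>0\}\subset N\subset\{y=0\}.\tag{2.1}$$

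Moreover, $S$ is pointwise concave and nondecreasing on $L^2(\Omega)$.

*Proof.* Let $\tilde y$ minimize $\frac12a(z,z)-(u+f,z)+((u+f)^+,z^+)$ over $V$. Then
$$\mathcal A\tilde y=u+f-\theta(u+f)^+,$$
where $0\le\theta\le1$, $\theta=1$ on $\{\tilde y>0\}$ and $\theta=0$ on $\{\tilde y<0\}$. The comparison principle gives $\tilde y\le0$. Hence $\tilde y=y$ and $\xi=\theta(u+f)^+$.

Let $\xi'$ be the multiplier of $u+h$ and $z=S(u+h)-y-G_Nh$. Then $z^+\in H(\Omega\setminus N)$ and $a(z,z^+)=-(\xi',z^+)\le0$. This proves (2.1). Thus $S$ has an affine majorant touching it at any given point, and is concave.

If $h\ge0$ and $z=y-S(u+h)$, then $\xi'z^+=0$. So $a(z,z^+)\le0$, which is the monotonicity. ∎

**Lemma 2.2.** Suppose that there are no control bounds. Then $p:=\alpha\bar u$ belongs to $H(\Omega\setminus Z)$, and $\mu:=-\mathcal Ap-g$ satisfies

$$\langle\mu,z\rangle\ge0\ \text{ for }0\le z\in H(\Omega\setminus Z),\qquad \langle\mu,\varphi\bar y\rangle=0\ \text{ for }\varphi\in C_c^\infty(\Omega).\tag{2.2}$$

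*Proof.* Local optimality and the Lipschitz continuity of $S$ give $|(p,h)|\le C\|h\|_{V'}$ for $h\in L^2(\Omega)$. Hence $p\in V$.

Let $(z,\zeta)\in V\times L^2(\Omega)$ be such that $(\bar y+\varepsilon z,\bar\xi+\varepsilon\zeta)$ satisfies the complementarity condition for small $\varepsilon>0$. With $h=\mathcal Az+\zeta$, we have $S(\bar u+\varepsilon h)=\bar y+\varepsilon z$. Optimality in a direction $h'\in L^2(\Omega)$ yields
$$0\le(g,z)+(p,h')+C\|h-h'\|_{V'}.$$
Letting $h'\to h$ gives $\langle\mu,z\rangle\le(p,\zeta)$. Apply this to $(0,\pm\varphi\bar\xi)$, to $(\pm\varphi\bar y,0)$, and to $(-z,0)$ with $0\le z\in H(\Omega\setminus Z)$. ∎

**Lemma 2.3.** Suppose that $g\ge0$. Then

$$\bar u=\max(u_a,-\alpha^{-1}G_Ng)\quad\text{for both }N=Z\text{ and }N=A.\tag{2.3}$$

The function $v=-\bar u\ge0$ belongs to $H(\Omega\setminus A)$, and $a(v,z)\ge0$ for $0\le z\in H(\Omega\setminus Z)$.

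*Proof.* By (2.1) and local optimality, $(G_Ng+\alpha\bar u,u-\bar u)\ge0$ for all admissible $u$. Since $G_Ng\ge0$ and $u_b\ge0$, this is (2.3). So $v=\min(v_0,|u_a|)$ with $v_0=\alpha^{-1}G_Zg$.

Let $\tilde v$ minimize $a(z,z)$ among all $z\in H(\Omega\setminus Z)$ with $z\ge v$. Then $\tilde v$ satisfies the asserted inequality, and $\tilde v\le|u_a|$ by (A1). Since $\min(\tilde v,v_0)$ is a competitor,
$$a(\tilde v,(\tilde v-v_0)^+)\le0\le a(v_0,(\tilde v-v_0)^+).$$
Hence $\tilde v\le v_0$, and $\tilde v=v$. ∎

## 3. Transport of local solutions

Fix $X\in C_c^\infty(\Omega;\mathbb R^n)$. Let $T_t$ be its flow, $D_t=\det\nabla T_t$, and $z^t=z\circ T_{-t}$. All estimates are for small $|t|$, and constants may depend on $X$. We write $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$.

**Lemma 3.1.** For $z_1,z_2\in V$, the function $\beta(t)=a(z_1^t,z_2^t)$ satisfies

$$|t|\,|\beta(t)-\beta(0)|+|\beta(t)+\beta(-t)-2\beta(0)|\le Ct^2\|z_1\|_V\|z_2\|_V.\tag{3.1}$$

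Moreover,

$$\|\mathcal A(\bar y^t)-(\mathcal A\bar y)^t\|\le C|t|.\tag{3.2}$$

*Proof.* After a change of variables, $a_0(z_1^t,z_2^t)$ is the integral defining $a_0(z_1,z_2)$ with the extra factor

$$D_t(x)D_t(x')\Big(\frac{|x-x'|}{|T_tx-T_tx'|}\Big)^{n+2s}.$$

Its first two $t$-derivatives are uniformly bounded. This gives (3.1) for $a_0$.

Choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}X$. By (A2), symmetry and interpolation, the maps $\mathcal M\chi:H^{-2}\to L^2(\Omega)$ and $\chi\mathcal M\chi:H^{-1}\to H^1$ are bounded. The difference $z^t-z$ is supported in $\operatorname{supp}X$, and by duality

$$\|z^t-z\|_{H^{-1}}\le C|t|\|z\|,\qquad\|z^t+z^{-t}-2z\|_{H^{-2}}\le Ct^2\|z\|.$$

Expanding $z_i^t=z_i+(z_i^t-z_i)$ gives (3.1) for $\mathcal M$. The same facts, and the interior smoothness of $\mathcal M\bar y$, give (3.2) for $\mathcal M$.

It remains to prove (3.2) for $\Lambda=(-\Delta)^s$. We have

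$$\big||\eta|^{2s}-|\zeta|^{2s}\big|\le C\langle\eta-\zeta\rangle^2\langle\zeta\rangle^{2s-1}.$$

By Fourier transform and Young's inequality, the commutator $[\Lambda,\varphi]:H^{2s-1}\to L^2$ is therefore bounded for $\varphi\in C_c^\infty(\mathbb R^n)$. Hence so is $[\Lambda,X\cdot\nabla]:H^{2s}\to L^2$. Since $\Lambda\bar y\in L^2_{\rm loc}(\Omega)$ and $2s-1\le s$, it also follows that $y_1=\chi\bar y\in H^{2s}$. The identity

$$\Lambda(y_1^t)-(\Lambda y_1)^t=\int_0^t\big([X\cdot\nabla,\Lambda]\,y_1^r\big)^{t-r}\,dr$$

holds for smooth functions, and by density for $y_1$. It gives the estimate for $y_1$. The remainder $y_2=\bar y-y_1$ satisfies $y_2^t=y_2$, and $\Lambda y_2$ is smooth near $\operatorname{supp}X$. ∎

The pair $(\bar y^t,\bar\xi^t)$ satisfies the complementarity condition. It belongs to the control

$$\hat u_t=\bar u^t+h_t,\qquad h_t=f^t-f+\mathcal A(\bar y^t)-(\mathcal A\bar y)^t,\qquad\|h_t\|\le C|t|.\tag{3.3}$$

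**Lemma 3.2.** For $p\in V$, let $\Theta(t)=j(\bar y^t)+\frac\alpha2\|\bar u^t\|^2+(p^t,h_t)$. Then

$$\Theta(t)+\Theta(-t)-2J(\bar u)\le Ct^2+C|t|\,\|p^t-p\|.$$

If $f\in H^2_{\rm loc}(\Omega)$, the last term can be omitted.

*Proof.* We have $\Theta(0)=J(\bar u)$ and

$$\Theta(t)=\int_\Omega\Big[L(T_tx,\bar y)+\frac\alpha2\bar u^2+p\,(f-\mathcal A\bar y)\Big]D_t\,dx+a(p^t,\bar y^t)-(p^t,f).$$

The integral is $C^2$ in $t$, and (3.1) applies to the second term. If $f\in H^2_{\rm loc}(\Omega)$, then $(p^t,f)=\int p\,(f\circ T_t)D_t\,dx$ is $C^2$ as well. In general, a change of variables gives

$$(p^t+p^{-t}-2p,f)=(p^t-p,\,f-f^tD_{-t}),$$

and $\|f-f^tD_{-t}\|\le C|t|$. ∎

The control $\hat u_t$ may violate the bounds, whereas $\bar u^t$ is admissible. For $g\ge0$, concavity allows us to drop the correction $h_t$.

**Lemma 3.3.** If $g\ge0$ and $f\in H^2_{\rm loc}(\Omega)$, then $0\le J(\bar u^t)-J(\bar u)\le Ct^2$.

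*Proof.* Put $p=-G_Zg$ and $Z_t=T_tZ$. By (3.1),
$$|a(p^t,z^t)+(g^t,z^t)|\le C|t|\|z\|_V\quad\text{for }z\in H(\Omega\setminus Z).$$
The functions $z^t$ exhaust $H(\Omega\setminus Z_t)$, so

$$\|G_{Z_t}g^t+p^t\|_V\le C|t|.\tag{3.4}$$

Let $e_t=S(\bar u^t)-\bar y^t$. By (3.3) and (2.1), we have $\|e_t\|\le C|t|$ and $e_t\le-G_{Z_t}h_t$. Moreover, $\|j'(\bar y^t)-g^t\|\le C|t|$ and $g^t\ge0$. Therefore

$$j(S(\bar u^t))\le j(\bar y^t)-(G_{Z_t}g^t,h_t)+Ct^2\le j(\bar y^t)+(p^t,h_t)+Ct^2 .$$

Thus $J(\bar u^t)\le\Theta(t)+Ct^2$. Add the inequalities for $t$ and $-t$, and use Lemma 3.2 and $J(\bar u^{\pm t})\ge J(\bar u)$. ∎

## 4. Singularities of supersolutions

For measurable $E\subset\Omega$ and $F\in L^2(\Omega)$, let $R_EF\in H(E)$ solve $a_0(R_EF,z)=(F,z)$ for all $z\in H(E)$. The range of $R_E$ is dense in $H(E)$, and

$$(F,R_EF)=\max_{z\in H(E)}\;2(F,z)-a_0(z,z).\tag{4.1}$$

For $F\ge0$, we have

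$$a_0(R_EF,z)\le(F,z)\ \text{ for }0\le z\in V,\qquad 0\le R_{E'}F\le R_EF\ \text{ for }E'\subset E.\tag{4.2}$$

Indeed, taking positive parts does not decrease the functional in (4.1), and $(R_EF-\varepsilon z)^+\in H(E)$. So its value at $R_EF-\varepsilon z$ is at most its value at $R_EF$. This gives the first claim, and the second follows by comparison.

The next lemma reduces supersolutions for $\mathcal A$ to strict supersolutions for $(-\Delta)^s$.

**Lemma 4.1.** Let $U\Subset\Omega$ be a ball around $x_0$, $M\ge0$, and $v\in H(\Omega\setminus Z)$ with

$$a(v,z)\ge-M(1,z)\quad\text{for }0\le z\in H(U\setminus Z).$$

Assume one of the following:

1. $M=0$, $v\ge0$ in $\Omega$, and $v\ne0$;
2. $v\ge0$ in $U$ and $\int_Uv(x)\kappa(x-x_0)\,dx=\infty$.

Then there are $0\le\chi\in C_c^\infty(U)$ and a ball $O'\subset U$ around $x_0$ such that $q=\chi v$ satisfies

$$0\le q\in H(\Omega\setminus Z),\qquad a_0(q,z)\ge(1,z)\ \text{ for }0\le z\in H(O'\setminus Z).\tag{4.3}$$

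Moreover, $v>0$ a.e. in $O'\setminus Z$.

*Proof.* In both cases $\int v\,\kappa(\cdot-x_0)>M+(\mathcal Mv)(x_0)$, in the first one by (A3). This inequality persists with $(1-\chi)v$ in the integral, if $0\le\chi\le1$ equals one near $x_0$ and has sufficiently small support.

For a small ball $O'$ on which $\chi=1$, and $0\le z\in H(O'\setminus Z)$, we have

$$a_0(\chi v,z)=a(v,z)-(\mathcal Mv,z)+\iint((1-\chi)v)(x)\,z(x')\,\kappa(x-x')\,dx\,dx'.$$

By continuity in $x'$, the right-hand side is at least $\varepsilon(1,z)$ for some $\varepsilon>0$, if $O'$ is small enough. Replacing $\chi$ by $\chi/\varepsilon$ gives (4.3).

Comparison yields $q\ge R_{O'\setminus Z}1$. Since $|R_EF|\le\|F\|_\infty R_E1$, every element of $H(E)$ vanishes where $R_E1$ does. Applying this to $\varphi z_*$ with $\varphi\in C_c^\infty(O')$ proves the last claim. ∎

We measure the regularity of $q\in V$ by

$$\omega_q(t)=\int_{\mathbb R^n}\min(1,t\langle\eta\rangle)^2\langle\eta\rangle^{2s}|\hat q(\eta)|^2\,d\eta .$$

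Splitting $q$ at the frequency $1/|t|$ shows that, for every flow as in Section 3,

$$\|q-q^t\|_{H^s}^2\le C\,\omega_q(|t|).\tag{4.4}$$

The following proposition replaces free boundary regularity.

**Proposition 4.2.** Let $O'\Subset\Omega$ be a ball around $x_0\in\Gamma$, and let $q$ satisfy (4.3). Then $\liminf_{t\downarrow0}\omega_q(t)/t>0$.

*Proof.* Translate so that $x_0=0$, and let $O\Subset O'$ be a concentric ball of radius $r$. For $e\in\mathbb R^n$, take $X\in C_c^\infty(O';\mathbb R^n)$ with

$$X(x)=(r^2+|x|^2)e-2(e\cdot x)x\quad\text{near }\bar O .$$

On $\bar O$, the maps $T_t$ are Möbius transformations preserving $O$. As $e$ and $t$ vary, they move the center to every point of $O$. So they generate a transitive group.

Put $E=O\setminus Z$ and $C_F(t)=(F,R_{T_tE}F)$ for $F\in C_c^\infty(O)$.

*Step 1.* We show that

$$C_F(0)-C_F(t)\le C\|F\|_\infty^2\|q-q^t\|_{H^s}^2 .\tag{4.5}$$

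Let $N=O\cap T_tZ$, $E'=O'\setminus Z$, and

$$\phi=R_E1-R_{E\setminus N}1,\qquad\phi'=R_{E'}1-R_{E'\setminus N}1.$$

We have $E\setminus N\subset T_tE$, and $R_E-R_{E\setminus N}$ preserves positivity. Hence (4.1) gives

$$C_F(0)-C_F(t)\le(F,(R_E-R_{E\setminus N})F)\le\|F\|^2_\infty(1,\phi).$$

Both $\phi$ and $\phi'$ are $a_0$-orthogonal to $H(E\setminus N)$. By (4.2), $\phi\le\phi'$ outside $E\setminus N$, and therefore everywhere by comparison. Thus
$$(1,\phi)\le(1,\phi')=a_0(\phi',\phi').$$

Take $0\le\vartheta\in C_c^\infty(O')$ with $\vartheta=1$ on $O$, and put $d=\vartheta(q-q^t)^+\in H(E')$. On $N$ we have $q^t=0$, so $d=q\ge R_{E'}1=\phi'$ there. Hence $z=d-\phi'$ satisfies $z^-\in H(E'\setminus N)$, and by (4.2)

$$a_0(\phi',z)=a_0(\phi',z^+)=(1,z^+)-a_0(R_{E'\setminus N}1,z^+)\ge0 .$$

Consequently $a_0(\phi',\phi')\le a_0(d,d)\le C\|q-q^t\|^2_{H^s}$, which proves (4.5).

*Step 2.* By the conformal invariance of $(-\Delta)^s$, the map

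$$z\mapsto D_t^{(n-2s)/(2n)}\,z\circ T_t\tag{4.6}$$

is an $a_0$-isometry of $H(O)$, compare Bogdan and Żak [2006]. For completeness, a Möbius map $T$ with conformal factor $\lambda$ satisfies $|Tx-Tx'|^2=\lambda(x)\lambda(x')|x-x'|^2$. With $\varrho=\lambda^{(n-2s)/2}$ and $\tilde z=z\circ T$, a change of variables gives

$$a_0(z,z)=a_0(\varrho\tilde z,\varrho\tilde z)-\int\varrho\,\tilde z^2\,(-\Delta)^s\varrho\,dx .$$

The last term vanishes, since $\varrho$ is constant or a multiple of $|x-x_*|^{2s-n}$ with $x_*\notin\bar O$.

The map (4.6) takes $H(T_tE)$ onto $H(E)$. By (4.1),

$$C_F(t)=(F_t,R_EF_t),\qquad F_t=D_t^{(n+2s)/(2n)}\,F\circ T_t\in C_c^\infty(O).$$

In particular, $C_F$ is smooth, and $C_F(\tau+t)=C_{F_\tau}(t)$.

*Step 3.* Suppose that $\omega_q(t_k)=o(t_k)$ for some $t_k\downarrow0$. Using (4.4) and (4.5) at $\pm t_k$, we find $C_F'(0)=0$ for all $F$. By Step 2, every $C_F$ is constant. Polarization gives $R_{T_tE}=R_E$, and hence $H(T_tE)=H(E)$ for all $t$ and $e$. It follows that $H(TE)=H(E)$ for every $T$ in the generated group.

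Since $0\in\Gamma$, we have $|Z\cap O|>0$, and $H(E)$ contains a nonzero function $z=\varphi z_*$. Choose $T$ mapping a density point of $Z\cap O$ to a density point of $\{z\neq0\}$, both in $O$. Then $z$ does not vanish a.e. on $T(Z\cap O)$. This contradicts $z\in H(TE)$. ∎

**Corollary 4.3.** In the situation of Lemma 4.1, let $x_0\in\Gamma$. Then $v\notin H^{s+1/2}_{\rm loc}(\Omega)$. If $s\le1/2$, there are a field $X$, a constant $c>0$ and $t_k\downarrow0$ with

$$\|v^{t_k}-v\|^2\ge c\,t_k^2\,\ell(1/t_k),\qquad\ell(R)=\int_1^Rr^{-2s}\,dr.\tag{4.7}$$

*Proof.* If $q=\chi v\in H^{s+1/2}$, dominated convergence gives $\omega_q(t)=o(t)$, contrary to Proposition 4.2.

Let $s\le1/2$ and $m(R)=\int_{\langle\eta\rangle\le R}\langle\eta\rangle^2|\hat q|^2d\eta$. Multiply $\omega_q(t)\ge ct$ by $t^{2s-3}$ and integrate over $(1/R,1)$. We obtain

$$\ell(R)\le C\int\langle\eta\rangle^{2s}\min(\langle\eta\rangle,R)^{2-2s}|\hat q|^2d\eta\le C\sum_{k\ge0}2^{-k(2-2s)}m(2^kR).$$

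For $R\ge2$, we have $\ell(2^kR)\le C(1+k)2^{k(1-2s)}\ell(R)$. Hence $m(R)=o(\ell(R))$ is impossible. By Plancherel's theorem,

$$\sum_{i=1}^n\|q(\cdot-te_i)-q\|^2\ge ct^2\big(m(1/t)-C\big).$$

Since $\ell(R)\to\infty$, one of the summands is at least $ct^2\ell(1/t)$ along a sequence $t_k\downarrow0$. For that $i$, choose $X=e_i$ near $\operatorname{supp}\chi$. Then
$$\|q(\cdot-te_i)-q\|\le C\|v^t-v\|+Ct,$$
and (4.7) follows. ∎

## 5. Quadratic growth and strict complementarity

We begin with increasing objectives.

**Theorem 5.1.** Let $s\le1/2$ and $f\in H^2_{\rm loc}(\Omega)$. Let $\bar u$ be a local solution of (P) with $j'(\bar y)\ge0$, $\bar u\ne0$ and $\bar\xi\ne0$. Then $|B|=0$, and quadratic growth fails. More precisely, there are admissible controls $u_k$ with $0<\delta_k:=\|u_k-\bar u\|\to0$ and

$$J(u_k)-J(\bar u)\le\begin{cases}C\,\delta_k^{4/(1+2s)}&\text{if }s<1/2,\\[2pt] C\,\delta_k^2/|\log\delta_k|&\text{if }s=1/2.\end{cases}$$

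*Proof.* By Lemma 2.3, $v=-\bar u$ satisfies the first alternative of Lemma 4.1 at every point of $\Omega$. So $v>0$ a.e. in $\Omega\setminus Z$. Since $v=0$ on $A$, we get $|B|=0$.

By (1.2), there is $x_0\in\Gamma$. Take $X$ and $t_k$ from Corollary 4.3 and put $u_k=\bar u^{t_k}$. Lemma 3.3 gives $J(u_k)-J(\bar u)\le Ct_k^2$. On the other hand, (4.7) gives $\delta_k^2\ge ct_k^{1+2s}$ for $s<1/2$, and $\delta_k^2\ge ct_k^2|\log t_k|$ for $s=1/2$. In the latter case $t_k\le\delta_k$ for large $k$, so $|\log t_k|\ge|\log\delta_k|$. The claim follows. ∎

The next theorem needs no sign condition on $j'(\bar y)$.

**Theorem 5.2.** Suppose that there are no control bounds and that $\bar u$ satisfies quadratic growth. Then $\bar u\in H^1_{\rm loc}(\Omega)$.

Suppose in addition that $s\le1/2$ and $x_0\in\Gamma$. Assume that, in some neighborhood of $x_0$, $g$ is bounded and $\bar u$ does not change sign, and that

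$$\int_\Omega\frac{|\bar u(x)|}{|x-x_0|^{n+2s}}\,dx=\infty.\tag{5.1}$$

Then $\bar u\ge0$ near $x_0$, and $|B\cap U|>0$ for every ball $U$ around $x_0$.

Condition (5.1) holds, for instance, if $|\bar u|\ge c|x-x_0|^{2s}$ near $x_0$ in some cone with vertex $x_0$.

*Proof.* Apply Lemma 3.2 with $p=\alpha\bar u$. Then $J(\hat u_t)=\Theta(t)+\frac\alpha2\|h_t\|^2$, so (1.1) and (3.3) yield

$$\|\bar u^t-\bar u\|^2\le Ct^2+C|t|\,\|\bar u^t-\bar u\|.$$

Thus $\|\bar u^t-\bar u\|\le C|t|$. Choosing $X=e_i$ near a given compact set shows that $\bar u\in H^1_{\rm loc}(\Omega)$.

Now let $s\le1/2$. Then $p\in H^{s+1/2}_{\rm loc}(\Omega)$. By Corollary 4.3,

$$\text{neither }p\text{ nor }-p\text{ satisfies the hypotheses of Lemma 4.1 at a point of }\Gamma.\tag{5.2}$$

By (2.2), $a(-p,z)\ge(g,z)$ for $0\le z\in H(\Omega\setminus Z)$. So $p\le0$ near $x_0$ would contradict (5.2), and we conclude that $p\ge0$ there.

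Since $p\in H^{2s}_{\rm loc}(\Omega)$, we have $\mu\in L^2_{\rm loc}(\Omega)$. Then (2.2) gives $\mu=0$ a.e. outside $A$. Hence, for any ball $U\Subset\Omega$,

$$|B\cap U|=0\quad\Longrightarrow\quad a(p,z)=-(g,z)\ \text{ for all }z\in H(U\setminus Z).\tag{5.3}$$

For a ball around $x_0$, this would again contradict (5.2). ∎

For decreasing convex objectives, the convexity of the reduced problem goes back to [Mignot, 1976, p. 166]. It turns out to force biactivity.

**Theorem 5.3.** Let $s\le1/2$, let $j$ be convex, and suppose that there are no control bounds. Let $\bar u$ be a local solution of (P) with $j'(\bar y)\le0$, $\bar u\ne0$ and $\bar\xi\ne0$. Then (1.1) holds for all $u\in L^2(\Omega)$ with $c=\alpha/2$. Moreover, $\Gamma\ne\emptyset$ and

$$|B\cap U|>0\quad\text{for every ball }U\text{ centered on }\Gamma .$$

The map $S:L^2(\Omega)\to V$ is not Gâteaux differentiable at $\bar u$.

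*Proof.* The function $\Phi(h)=(g,S(\bar u+h)-\bar y)+\alpha(\bar u,h)$ is convex by Lemma 2.1, and $\Phi(0)=0$. Local optimality gives $\Phi(h)\ge-C\|h\|^2$ near zero. Hence $\Phi\ge0$, and convexity of $j$ gives (1.1). Taking $h\ge0$ and using the monotonicity of $S$, we also obtain $\bar u\ge0$.

Lemma 2.2 and (1.2) give $\Gamma\neq\emptyset$. The statements (5.2) and (5.3) used only quadratic growth and $s\le1/2$, so they apply here. Suppose that $|B\cap U|=0$ for a ball around $x_0\in\Gamma$. By (5.3) and $g\le0$, the function $p=\alpha\bar u$ satisfies the first alternative of Lemma 4.1. This contradicts (5.2).

Finally, suppose that $S$ has a Gâteaux derivative $S'$ at $\bar u$. By Lipschitz continuity, $S'$ extends to a linear map on $V'$, which is the derivative in all directions of $V'$. We have $S(\bar u-\varepsilon\mathcal Az_*)=\bar y-\varepsilon z_*$ for $\varepsilon>0$, so $S'\mathcal Az_*=z_*$. But every directional derivative is nonpositive on $A$, whereas $z_*>0$ on $B$. ∎

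The hypotheses on the solution can be checked in advance.

**Lemma 5.4.** Assume that $f<0$ on a set of positive measure. In each of the following cases, every local solution satisfies $\bar u\ne0$ and $\bar\xi\ne0$.

1. $u_a$ is finite, $\mathcal A^{-1}(f+u_a)\not\le0$, and $L_y(x,y)>0$ for $S(u_a)(x)\le y\le0$. In this case $g>0$.
2. There are no bounds, $\mathcal A^{-1}f\not\le0$, and $L_y(x,y)<0$ for $y\le0$. In this case $g<0$.

*Proof.* The sign of $g$ is clear, using $\bar y\ge S(u_a)$ in the first case. In the second case, $\bar u\ge0$ as in the previous proof.

If $\bar\xi=0$, then $\mathcal A^{-1}(f+\bar u)=\bar y\le0$. This contradicts the assumptions, as $\mathcal A^{-1}$ preserves order. If $\bar u=0$, then (2.3) or (2.2) gives $(g,\bar y)=0$. Hence $\bar y=0$ and $f=\bar\xi\ge0$, again a contradiction. ∎

For $j(y)=\frac12\|y-y_d\|^2$, the conditions on $L$ read $y_d<S(u_a)$ and $y_d>0$, respectively. The conditions on $f$ only exclude full contact and the absence of contact forces.

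## 6. Further properties of local solutions

We complement Theorem 5.1 by two positive results. In this section there are no control bounds. The first result shows that optimal controls of the Signorini problem only just fail to be in $H^1$, and that this obstruction disappears for $s>1/2$.

**Proposition 6.1.** Let $1/2\le s<1$, $g\ge0$, $\bar u\ne0$ and $\bar\xi\ne0$. Then $\bar u\in H^\sigma_{\rm loc}(\Omega)$ if and only if $\sigma<s+1/2$.

*Proof.* Necessity follows from Lemma 2.3, (1.2) and Corollary 4.3.

Put $v_N=G_Ng$ and $v=v_Z=-\alpha\bar u$. Let $k\in L^2(\Omega)$ be small, and let $N$ be as in (2.1) for the control $\bar u+k$. Using (2.1) twice, we obtain for small $h$

$$0\le J(\bar u+k+h)-J(\bar u)\le(v_N-v,h)+C\|k+h\|^2.$$

Hence $\|v_N-v\|\le C\|k\|$.

We apply this to $k=\hat u_t-\bar u$ with the set $Z_t=T_tZ$, and to $k^+$ with the set $N'=\{S(\bar u+k^+)=0\}$. By monotonicity, $N'\supset Z\cup Z_t$. For $N\in\{Z,Z_t\}$, it follows that

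$$a(v_N-v_{N'},v_N-v_{N'})=(g,v_N-v_{N'})\le C\|k\|.$$

Since $g\in H^s_{\rm loc}(\Omega)$ and $s\ge1/2$, we have $\|g^t-g\|_{V'}\le C|t|$. The estimate (3.4), which did not use $f\in H^2_{\rm loc}(\Omega)$, then gives $\|v_{Z_t}-v^t\|_V\le C|t|$. Altogether,

$$\|v^t-v\|_V^2\le C\big(\|v^t-v\|+|t|\big).$$

If $v\in H^\sigma_{\rm loc}(\Omega)$, the right-hand side is $O(|t|^{\min(\sigma,1)})$. Taking $X=e_i$ near compact sets, we get $v\in H^{\sigma'}_{\rm loc}(\Omega)$ for all $\sigma'<s+\frac12\min(\sigma,1)$. The supremum $\sigma^*$ of the admissible exponents thus satisfies $\sigma^*\ge s+\frac12\min(\sigma^*,1)$. Since $2s\ge1$, this forces $\sigma^*\ge s+1/2$. ∎

The second result shows that growth can be recovered in a weaker norm. It uses submodularity in the sense of Topkis [1978].

**Proposition 6.2.** Let $0<s<1$ and $j(y)=(g,y)$ with $g\ge0$. For almost every $\tau\in\mathbb R$, problem (P) with load $f+\tau$ has a unique global solution $\bar u$, and there is $c>0$ such that its reduced objective satisfies

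$$J_\tau(u)\ge J_\tau(\bar u)+c\|u-\bar u\|^2_{L^1(\Omega)}\quad\text{for all }u\in L^2(\Omega).$$

*Proof.* Solutions exist by the compactness of $L^2(\Omega)\hookrightarrow V'$. With $w=u+\tau$, we have $J_\tau(u)=J_0(w)-\alpha\tau(1,w)+\text{const}$. The function
$$\Psi(\tau)=\sup_w\,\{\alpha\tau(1,w)-J_0(w)\}$$
is convex and bounded above by $C(1+\tau^2)$. So it is twice differentiable at almost every $\tau$, and there
$$\Psi(\tau+r)\le\Psi(\tau)+\Psi'(\tau)r+Cr^2\quad\text{for all }r\in\mathbb R.$$

Fix such a $\tau$ and a global solution $\bar u$. Then $\Psi'(\tau)=\alpha(1,\bar u+\tau)$. Thus $Q(h)=J_\tau(\bar u+h)-J_\tau(\bar u)$ satisfies $Q(h)\ge\alpha r(1,h)-Cr^2$ for all $r$, that is,

$$Q(h)\ge c\,(1,h)^2.\tag{6.1}$$

Let $(y_i,\xi_i)$, $i=1,\dots,4$, belong to the controls $\bar u$, $\bar u+h$, $\bar u+h^+$, $\bar u-h^-$. Put $z=y_3+y_4-y_1-y_2$. Since $y_4\le\min(y_1,y_2)$, we have $y_1,y_2<y_3\le0$ on $\{z>0\}$. Hence $\xi_1=\xi_2=0$ there, and
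$$a(z,z^+)=-(\xi_3+\xi_4,z^+)\le0.$$
So $z\le0$, which gives $Q(h)\ge Q(h^+)+Q(-h^-)$. Applying (6.1) to both terms finishes the proof. ∎

## 7. Counterexample

We show that Theorem 5.3 fails for every $s>1/2$. For $s=1/2$, the same example shows that $f\in H^1_{\rm loc}(\Omega)$ cannot be weakened to $f\in H^\sigma(\Omega)$ for all $\sigma<1$.

Let $\Omega=\{|x|<2\}$, $\mathcal A=(-\Delta)^s$, $\alpha=1$, and $b_r(x)=((r-|x|^2)^+)^s$. By Getoor [1961], $(-\Delta)^sb_r$ equals a constant $\gamma>0$ on $\{|x|^2<r\}$, and $\gamma$ does not depend on $r$. Hence

$$(-\Delta)^sb_r=\gamma-m_r,\qquad m_r(x)=m_1(x/\sqrt r).$$

The radial function $m_1$ vanishes for $|x|<1$ and is positive for $|x|>1$, where it is bounded by $C+C(|x|-1)^{-s}$. By scaling, $\int_0^\infty m_r(x)\,dr=\beta|x|^2$ for some finite $\beta$. We set

$$\bar u=b_1,\quad\bar y=-\int_0^1b_r\,dr,\quad\bar\xi=\int_1^\infty m_r\,dr,\quad f=\beta|x|^2-\gamma-b_1,\quad j(y)=-\gamma(1,y).$$

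Then $\mathcal A\bar y=\bar u-\bar\xi+f$. Moreover, $\{\bar y<0\}=\{|x|<1\}$ and $\{\bar\xi>0\}=\{|x|>1\}$. So this point is feasible, and $|B|=0$.

For any feasible $(y,u,\xi)$, testing the difference of the state equations with $\bar u$ gives

$$J(u)-J(\bar u)=-\langle m_1,y\rangle+(\bar u,\xi)+\tfrac12\|u-\bar u\|^2\ge\tfrac12\|u-\bar u\|^2 .$$

Thus quadratic growth and strict complementarity hold together. The load $f$ belongs to $H^\sigma(\Omega)$ exactly for $\sigma<s+1/2$. In particular, all hypotheses of Theorem 5.3 other than $s\le1/2$ are met when $s>1/2$.

## A. Discussion of the Signorini problem

Let $D\subset\mathbb R^n\times(0,\infty)$ be a bounded, connected Lipschitz domain such that $\Omega\times\{0\}$ is one part of a Lipschitz dissection of $\partial D$. An example is a convex polyhedron with face $\Omega$. The scalar Signorini problem with boundary control reads

$$-\Delta Y=0\ \text{ in }D,\qquad Y=0\ \text{ on }\partial D\setminus\Omega,\qquad \partial_\nu Y=u-\xi+f,\quad0\ge Y\perp\xi\ge0\ \text{ on }\Omega.$$

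The traces of $H^1(D)$-functions vanishing on $\partial D\setminus\Omega$ form the space $V$ with $s=1/2$, see McLean [2000]. Let $P_Dz$ be the harmonic extension of $z\in V$, and put $a(z,z)=\int_D|\nabla P_Dz|^2$. Then the Signorini problem is the state equation of (P).

**Lemma A.1.** This form satisfies (A1)–(A3).

*Proof.* The harmonic extension minimizes the Dirichlet energy, and truncations and absolute values do not increase it. Together with the trace theorem, this gives (A1).

Let $P$ be the Poisson extension to the half-space, so that $(-\Delta)^{1/2}z=-\partial_{n+1}Pz$. The function $W=Pz-P_Dz$ is harmonic in $D$ and vanishes on $\Omega$, where $\mathcal Mz=\partial_{n+1}W$. The maximum principle gives $|W|\le2P|z|$, hence $\|W\|_{L^2(D)}\le C\|z\|$. Odd reflection across $\Omega$ and interior estimates yield (A2).

For (A3), put $\lambda(z)=\int z\,\kappa(\cdot-x_0)-(\mathcal Mz)(x_0)$. If $z\ge0$ vanishes near $x_0$, then $\lambda(z)=\partial_{n+1}P_Dz(x_0,0)$. By Hopf's lemma, this is positive unless $z=0$.

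A general $0\le z\ne0$ is the increasing limit of such functions $z_k=(1-\chi_k)z$, with cut-off functions $\chi_k$ shrinking to $x_0$. The numbers $\lambda(z_k)$ are nondecreasing and eventually positive. They converge to $\lambda(z)$ by (A2) and monotone convergence. ∎
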